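# The Number of Traits a Variance Components Model Can Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for multivariate variance components models presuppose that the likelihood has a maximum. We determine when it does for $n$ subjects, $d$ traits, a positive definite residual kernel, and $m$ singular kernels in general position. The answer depends on arithmetic relations between $n$ and the ranks of the kernels, and we give an exact criterion in terms of Schubert calculus. With at most four singular kernels, the model typically supports a number of traits proportional to $n$. With five or more, on an explicit range of ranks, it typically supports only order $n^{1/(m+2)}$ traits, beyond which the likelihood is almost surely unbounded. With many small kernels whose total rank sufficiently exceeds $n$, as in gene-based association studies, the restricted likelihood has a maximum for one trait and is unbounded for two.

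## 1 Introduction

Geneticists routinely analyze several traits at once, and they increasingly give each gene or region its own variance component. Zhou, Hu, Zhou, and Lange (2015) supply minorization-maximization (MM) algorithms for both purposes. Their Algorithm 3 handles multivariate responses, and their genomic example fits 200 low-rank kernels to one trait on 399 subjects. It is natural to combine the two and ask how many traits such a model can carry before its maximum likelihood estimate (MLE) ceases to exist.

Let $Y$ be an $n\times d$ response matrix and $X$ an $n\times p$ predictor matrix of rank $p$. The model takes $\operatorname{vec}Y$ to be normal with mean $\operatorname{vec}(XB)$ and covariance

$$\Omega=\sum_{i=0}^m\Gamma_i\otimes V_i,\qquad V_i=Z_iZ_i^T .$$

The residual kernel $V_0$ is positive definite. For $i\ge1$, the known matrix $Z_i$ is $n\times r_i$ with $1\le r_i<n$. The log-likelihood

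$$L(B,\Gamma)=-\tfrac12\ln\det\Omega-\tfrac12\operatorname{vec}(Y-XB)^T\Omega^{-1}\operatorname{vec}(Y-XB)$$

is maximized over all $B$ and all positive semidefinite $d\times d$ matrices $\Gamma_i$ for which $\Omega$ is positive definite. Restricted maximum likelihood (REML) is the case $p=0$, applied to the projected data. Further positive definite kernels can be treated exactly like $V_0$ and change none of our results.

For one trait, existence was studied by Demidenko and Massam (1999) and Grządziel and Michalski (2014). Lemma 3 of Zhou et al. (2015) proves coercivity for one trait when all kernels are positive definite, or when the singular kernels span a proper subspace that misses the response. For several traits, the balanced one-way layout has an explicit solution (Anderson, Anderson, and Olkin, 1986). Exact existence thresholds are also known for a single Kronecker product with both factors unknown (Drton, Kuriki, and Hoff, 2021; Derksen and Makam, 2021). We know of no earlier threshold for several traits and several singular kernels that jointly span $\mathbb R^n$.

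In this paper we give a necessary and sufficient condition for almost sure existence when the $Z_i$ are in general position (Theorem 1). We then show that many small kernels rule out even a bivariate analysis (Theorem 2), and we find the typical number of traits that a fixed number of kernels can support (Theorem 3). The mechanism is absent for one trait. A singular $\Gamma_i$ has a range that can rotate, and rotating these ranges can place the data inside the range of a singular $\Omega$.

Derksen and Makam (2021) brought quiver representations to bear on likelihood thresholds, and the same circle of ideas underlies our proofs. The two forms in (1) below come from the Euler and Tits forms of the subspace quiver (Kac, 1980). Our dimension counts and our argument at a point of maximal rank are in the spirit of Schofield (1992). The break between four and five kernels reflects the passage from the four subspace problem of Gelfand and Ponomarev (1972) to the wild case. No quiver theory is assumed.

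## 2 Preliminaries

### Types and general position

Write $R=\sum_{i=1}^m r_i$ and $r(I)=\sum_{i\in I}r_i$. Put $Z=(Z_1,\dots,Z_m)$ and $D=(X,Y,Z)$. A *type* is a pair $(e,k)$ of an integer $e\ge1$ and an integer vector $k$ with $0\le k_i\le e$. It describes $e$ linear combinations of the traits on which $\Gamma_0$ vanishes and $\Gamma_i$ has rank $k_i$. Define

$$\chi(e,k)=ne-\sum_{i=1}^m r_ik_i,\qquad q(e,k)=e^2-\sum_{i=1}^m k_i(e-k_i).\tag{1}$$

The phrase *almost surely* refers to Lebesgue measure on $(Y,Z)$, with $X$ and $V_0$ fixed. It therefore covers responses drawn from the model whenever $Z$ has a density. A complex matrix is *generic* if it avoids a proper algebraic subset. The real points of such a subset form a null set.

The properties of $D$ used in our proofs are semialgebraic and are preserved when $D$ is multiplied on the left by an invertible matrix. These multiplications act transitively on the matrices $X$ of rank $p$. Hence a property that holds for almost every $D$, or on an open set of $D$, does the same in $(Y,Z)$ for each fixed $X$. We may therefore let $X$ vary.

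### Schubert conditions

Let $\sigma(a,b)$ be the Schubert class of the rectangle with $a$ rows and $b$ columns in the cohomology of the Grassmannian $\operatorname{Gr}(e,\mathbb C^N)$. It equals $1$ if $a\le0$ or $b\le0$. Otherwise it equals $0$ when the rectangle does not fit in the $e\times(N-e)$ box. For a type $(e,u)$, let $\mathcal S_N(e,u)$ be the statement

$$e\le N\quad\text{and}\quad\prod_{i=1}^m\sigma(e-u_i,\;r_i-u_i)\ne0 .$$

The Littlewood–Richardson rule decides this statement by a finite count of tableaux (Fulton, 1997).

**Lemma 1.** *Let $\pi_i:\mathbb C^N\to\mathbb C^{r_i}$ be generic linear maps. There is an $e$-dimensional subspace on which each $\pi_i$ has rank at most $u_i$ if and only if $\mathcal S_N(e,u)$ holds. In that case*

$$\sum_i(e-u_i)(r_i-u_i)\le e(N-e).\tag{2}$$

*Proof.* The $i$th condition defines a Schubert variety of class $\sigma(e-u_i,r_i-u_i)$. By Kleiman (1974), general translates of these varieties meet generically transversally, so their intersection represents the product. A nonempty subvariety has nonzero class. Inequality (2) follows by comparing the degree of the product with the dimension of the Grassmannian. ∎

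We pass from complex to real solutions by a standard observation. Suppose a smooth irreducible variety defined over $\mathbb R$ has Zariski dense real points and maps dominantly to affine space by a real morphism. Then the real points of any nonempty Zariski open subset map onto a set with nonempty interior. Indeed, the map is submersive on a dense Zariski open set, and the implicit function theorem applies at a real point. We call this the *real point principle*.

## 3 Two tests for a fixed design

The lemmas of this section require no general position. Given subspaces $W_1,\dots,W_m$ of $\mathbb R^e$, set

$$\mathcal U(W)=\Big\{\sum_{i=1}^m Z_iH_i:\ H_i\in\mathbb R^{r_i\times e},\ \operatorname{ran}H_i^T\subseteq W_i\Big\}\subseteq\mathbb R^{n\times e}.$$

Its dimension is at most $\sum_i r_i\dim W_i$. A *certificate* consists of such subspaces and a $d\times e$ matrix $A$ of rank $e$ satisfying

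$$YA\in X\,\mathbb R^{p\times e}+\mathcal U(W),\qquad \mathcal U(W)\ne\mathbb R^{n\times e}.$$

**Lemma 2.** *If a certificate exists, then $L$ is unbounded above.*

*Proof.* An invertible linear change of the traits preserves the model and shifts $L$ by a constant. We may thus assume that $A$ selects the first $e$ traits. Choose $B$ so that the first $e$ columns of $Y-XB$ form a matrix in $\mathcal U(W)$. With $P_i$ the orthogonal projection onto $W_i$, take

$$\Gamma_0=\operatorname{diag}(\epsilon I_e,I_{d-e}),\qquad \Gamma_i=\operatorname{diag}(P_i,0)\quad(i\ge1).$$

At $\epsilon=0$ the matrix $\Omega$ is singular and its range contains the residual. As $\epsilon\downarrow0$, the quadratic term of $L$ stays bounded and $\det\Omega\to0$. ∎

The opposite test involves the kernel of $D$. A *relation of width $e$* is a matrix $H$ with $e$ columns and rank $e$ such that $DH=0$. Partition its rows conformably with $D$ into blocks $H_X,H_Y,H_1,\dots,H_m$. The type of $H$ is $(e,k)$ with $k_i=\operatorname{rank}H_i$. The relation is *annihilated* if some $n\times e$ matrix $Q$ of rank $e$ satisfies

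$$Z_i^TQH_i^T=0,\qquad i=1,\dots,m.\tag{3}$$

These definitions make sense over $\mathbb R$ or $\mathbb C$, with $T$ always denoting the ordinary transpose.

A nonzero solution of $DH=0$ with rank $j<e$ can be *narrowed*. Write $H=H'J^T$, where $J$ is $e\times j$ of rank $j$. Then $H'$ is a relation of width $j$ whose blocks have the same ranks as those of $H$. If $Q$ has rank $e$ and satisfies (3), then $QJ$ annihilates $H'$.

**Lemma 3.** *Suppose $D$ has no real annihilated relation of width at most $d$. Then there is $c>0$ such that, for all parameter values,*

$$\operatorname{vec}(Y-XB)^T\Omega^{-1}\operatorname{vec}(Y-XB)\ge\frac{c}{\lambda_{\min}(\Omega)}.\tag{4}$$

*Consequently the super-level sets of $L$ are compact and the MLE exists.*

*Proof.* Suppose (4) fails for every $c$. After rescaling the $\Gamma_i$, we obtain a sequence of parameters along which the left side is at most $1$ and $\lambda=\lambda_{\min}(\Omega)\to0$. We suppress the sequence index and use Frobenius norms.

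Define $E$ by $\operatorname{vec}E=\Omega^{-1}\operatorname{vec}(Y-XB)$, and put $U_i=Z_i^TE\Gamma_i^{1/2}$. Then

$$Y-XB=\sum_{i=0}^mZ_iU_i\Gamma_i^{1/2},\qquad\sum_{i=0}^m\|U_i\|^2\le1 .$$

Let $e=\min(n,d)$. Write a unit eigenvector for $\lambda$ as $\operatorname{vec}(QA^T)$, where $Q^TQ=I_e$ and $\|A\|=1$. This gives

$$\lambda=\sum_{i=0}^m\big\|Z_i^TQA^T\Gamma_i^{1/2}\big\|^2 .$$

Because $V_0$ is positive definite, the term $i=0$ shows that $\Gamma_0^{1/2}A\to0$.

Now take $H_X=-BA$, $H_Y=A$, and $H_i=-U_i\Gamma_i^{1/2}A$ for $i\ge1$. We have

$$DH=Z_0U_0\Gamma_0^{1/2}A\to0,\qquad\|Z_i^TQH_i^T\|\le\sqrt\lambda\to0,\qquad\|H\|\ge1 .$$

Along a subsequence, $Q$ and $H/\|H\|$ converge. Their limits satisfy $DH=0$ and (3), with $H\ne0$ and $Q$ of rank $e$. Narrowing produces an annihilated relation, a contradiction.

Inequality (4) gives

$$2L\le-\ln\lambda_{\max}(\Omega)-(nd-1)\ln\lambda_{\min}(\Omega)-c/\lambda_{\min}(\Omega).$$

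On a super-level set, the eigenvalues of $\Omega$ are therefore bounded away from $0$ and $\infty$. The identity $\operatorname{tr}\Omega=\sum_i\operatorname{tr}\Gamma_i\operatorname{tr}V_i$ then bounds the $\Gamma_i$, and the quadratic term bounds $B$. ∎

## 4 Existence for designs in general position

Put $N=p+d+R-n$. When $N\ge0$, this is the dimension of the kernel of a generic $D$. Call a type $(e,k)$ with $e\le d$ an *obstruction* if it satisfies one of the following conditions:

- **(O1)** $\chi(e,k)\ge1$ and $\mathcal S_N(e,k)$ holds;
- **(O2)** $\chi(e,k)\le0$ and $\mathcal S_n(e,e\mathbf 1-k)$ holds.

Both conditions depend only on the integers $n,p,d,r_1,\dots,r_m$. Two lemmas prepare the way for Theorem 1.

**Lemma 4.** *For generic complex $D$, the type $(e,k)$ of any annihilated relation of width at most $d$ satisfies both $\mathcal S_N(e,k)$ and $\mathcal S_n(e,e\mathbf 1-k)$. In particular, it is an obstruction.*

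*Proof.* If $N\le0$, a generic $D$ has no relations. Otherwise $\ker D$ is a generic $N$-dimensional subspace, and in a generic basis its projections onto the blocks $\mathbb C^{r_i}$ are generic linear maps. On $\operatorname{ran}H$ these maps have ranks $k_i$. By (3), the generic map $Z_i^T$ has rank at most $e-k_i$ on $\operatorname{ran}Q$. Apply Lemma 1 twice, noting that there are only finitely many types to consider. ∎

**Lemma 5.** *Suppose $(e,k)$ is an obstruction of smallest width and satisfies (O2). Then $e\ge2$, and for every $Z$ in some nonempty open set there are real subspaces $W_i$ for which $\mathcal U(W)$ is a hyperplane in $\mathbb R^{n\times e}$.*

*Proof.* If $e=1$, inequality (2) for $\mathcal S_n(1,\mathbf 1-k)$ gives $\chi\ge1$. Hence $e\ge2$.

Consider the complex variety

$$\mathcal J=\{(Z,W,Q):\ \dim W_i=k_i,\ \operatorname{rank}Q=e,\ Z_i^TQW_i=0\text{ for all }i\}.$$

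It is a vector bundle over the space of pairs $(W,Q)$. It is therefore smooth and irreducible, with dense real points. By (O2) and Lemma 1, it maps dominantly to the space of $Z$.

At a point of $\mathcal J$, let $F_Z$ be the linear map $H=(H_i)\mapsto\sum_iZ_iH_i$ on the tuples with $\operatorname{ran}H_i^T\subseteq W_i$. Its range is orthogonal to $Q$ under the pairing $\operatorname{tr}(Q^T\,\cdot\,)$. Its domain has dimension $\sum_ir_ik_i\ge ne$, so its kernel contains some $H\ne0$.

Restrict attention to the dense open subset of $\mathcal J$ on which $F_Z$ has maximal rank and $Z$ is generic. There every nonzero element of $\ker F_Z$, stacked as one matrix, has rank $e$. Otherwise narrowing would give an annihilated relation of smaller width with $H_X=H_Y=0$, valid for all $X$ and $Y$. This would contradict Lemma 4 and the minimality of $e$.

Let $Q'$ be any matrix orthogonal to the range of $F_Z$. If $\dot Z_i^TQW_i=0$ for all $i$, then the line $(Z+s\dot Z,W,Q)$ lies in $\mathcal J$. Maximality of the rank forces $F_{\dot Z}(\ker F_Z)\subseteq\operatorname{ran}F_Z$. Thus

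$$\sum_i\operatorname{tr}(\dot Z_i^TQ'H_i^T)=0$$

for all such $\dot Z$, which means that $\operatorname{ran}(Q'H_i^T)\subseteq QW_i$ for every $i$. The ranges of the $H_i^T$ span $\mathbb C^e$. It follows that $Q'=Qg$ for a square matrix $g$ with $\operatorname{ran}(gH_i^T)\subseteq W_i$.

If $\mu$ is an eigenvalue of $g$, then $H(g-\mu I)^T$ lies in $\ker F_Z$ and has rank less than $e$. It must vanish, so $g=\mu I$. The range of $F_Z$ is therefore the hyperplane orthogonal to $Q$. The real point principle completes the proof. ∎

**Theorem 1.** *If there is no obstruction, then almost surely the super-level sets of $L$ are compact and the MLE exists. If there is an obstruction, then $L$ is unbounded for all $(Y,Z)$ in a nonempty open set.*

*Proof.* The first claim follows from Lemmas 3 and 4. For the second, choose an obstruction $(e,k)$ of smallest width.

Suppose it satisfies (O1). Consider the triples $(D,W,H)$ with $\dim W_i=k_i$, $\operatorname{ran}H_i^T\subseteq W_i$, $\operatorname{rank}H=e$, and $DH=0$. They form a vector bundle over the smooth irreducible space of pairs $(W,H)$, and their real points are dense. Lemma 1, applied to $\ker D$ as in Lemma 4, shows that the projection to $D$ is dominant.

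Since $e\le d$, the condition $\operatorname{rank}H_Y=e$ defines a nonempty Zariski open subset of this bundle. The real point principle gives an open set of real $D$ admitting such a real triple. Because $\dim\mathcal U(W)\le\sum_ir_ik_i<ne$, the pair $(W,H_Y)$ is a certificate.

Suppose instead that (O2) holds. Take $Z$ and $W$ from Lemma 5, and let $Q$ be normal to $\mathcal U(W)$. For arbitrary $Y$, write a full singular value decomposition $Y^TQ=O_1\Sigma O_2^T$. Since $2\le e\le d$, there is a $d\times e$ matrix $\Pi$ of rank $e$ with zero diagonal. The matrix $A=O_1\Pi O_2^T$ has rank $e$ and satisfies $\operatorname{tr}(Q^TYA)=0$. Thus $(W,A)$ is a certificate.

In both cases Lemma 2 applies. ∎

When $R<n$, the criterion reduces to $d+p\le n-R$. Indeed, this inequality gives $N\le0$ and $\chi\ge1$ for every type, while otherwise $(1,\mathbf 1)$ satisfies (O1). For larger $R$, the following arithmetic test is convenient.

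**Proposition 1.** *The MLE exists almost surely unless some type with $e\le d$ satisfies*

$$q(e,k)\le1\qquad\text{and}\qquad q(e,k)\le\chi(e,k)\le(d+p)e-q(e,k).\tag{5}$$

*Proof.* By Lemma 3, it suffices to derive (5) when a generic complex $D$ has an annihilated relation of width at most $d$. Choose one of smallest width, with type $(e,k)$. By Lemma 4, inequality (2) applies to both $\mathcal S_n(e,e\mathbf 1-k)$ and $\mathcal S_N(e,k)$. The two instances rearrange to the lower and upper bounds on $\chi$ in (5).

Let $W_i=\operatorname{ran}H_i^T$, and suppose $gW_i\subseteq W_i$ for all $i$. For an eigenvalue $\mu$ of $g$, the matrix $H(g-\mu I)^T$ solves $DH=0$ and (3) and has rank less than $e$. Minimality forces it to vanish, so $g$ is scalar. The inclusions $gW_i\subseteq W_i$ are $\sum_ik_i(e-k_i)$ linear equations in $e^2$ unknowns. Their solution space has dimension one, so $q\le1$. ∎

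## 5 Almost sure failure

Theorem 1 locates failure on an open set. We now give conditions under which it occurs almost surely. Call subspaces $W_1,\dots,W_m$ of $\mathbb R^e$ *subcritical* if

$$\sum_ir_i\dim(S\cap W_i)<n\dim S\qquad\text{for every nonzero subspace }S\subseteq\mathbb R^e .$$

**Lemma 6.** *Suppose $e\le d$ and there are subcritical subspaces of $\mathbb R^e$ with dimensions $k_i$. If $\chi(e,k)<(d+p)e$, then $L$ is almost surely unbounded.*

*Proof.* For any $D$, the system $DH=0$ with $\operatorname{ran}H_i^T\subseteq W_i$ has $ne$ equations and $(d+p)e+\sum_ir_ik_i>ne$ unknowns. Take a nonzero solution, let $S=\operatorname{ran}H^T$, and narrow it to a relation of width $j=\dim S$. Subcriticality gives $\sum_ir_i\operatorname{rank}H_i<nj$. The relation thus provides a certificate whenever $H_Y$ has rank $j$.

To arrange this, let $D_*=(X,Z)$ and let $H_*$ collect the corresponding blocks of $H$. For a $d\times(p+R)$ matrix $G$, form $D_G$ by replacing $D_*$ with $D_*+YG$. Then $D_G$ has a relation with blocks $H_*$ and $H_Y-GH_*$.

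The map $H_Y$ is injective on $\ker H_*$, and $GH_*$ can be prescribed freely on a complement of that kernel. Since $j\le d$, the matrix $H_Y-GH_*$ has rank $j$ for some $G$, and hence for almost every $G$.

Thus, for every $D$, the matrix $D_G$ has a certificate for almost every $G$. For each $G$, the map $D\mapsto D_G$ preserves Lebesgue measure. Fubini's theorem shows that almost every $D$ has a certificate. ∎

### At most three singular kernels

Completing the square in (1) gives

$$q(e,k)=\Big(1-\frac m4\Big)e^2+\sum_{i=1}^m\Big(k_i-\frac e2\Big)^2.\tag{6}$$

For $m\le3$, this identity leads to a closed form for the threshold.

**Proposition 2.** *Let $m\le3$. The likelihood is almost surely unbounded if either*

1. *$0<n-r(I)<d+p$ for some, possibly empty, $I\subseteq\{1,\dots,m\}$; or*
2. *$m=3$, $d\ge2$, and $0<2n-R<2(d+p)$.*

*In every other case the MLE exists almost surely.*

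*Proof.* By (6), the only types with $q\le1$ are those with $e=1$ and, when $m=3$, the type $(2,(1,1,1))$. All have $q=1$, and (5) becomes the two listed conditions. Proposition 1 gives existence when they fail. When they hold, apply Lemma 6. In case 1, take $W_i=\mathbb R$ for $i\in I$ and $W_i=0$ otherwise. In case 2, take three distinct lines in $\mathbb R^2$. ∎

### Many small kernels

**Theorem 2.** *Suppose all $r_i\le s$, and suppose $n\ge2s^2$ and $R\ge n+2s^2$. Then $L$ is almost surely unbounded for every $d\ge2$. For $d=1$ and $p=0$, the MLE exists almost surely.*

*Proof.* When $d=1$ and $p=0$, condition (5) reads $1\le\chi\le0$, which proves the last claim.

Build a set $I$ by adding kernels until their total rank first reaches $n$. Then $r(I)=n+a$ with $0\le a<s$. Build a second set $I'$ by adding kernels, those outside $I$ first, and stopping just before the total would exceed $n-a-1$. We obtain

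$$r(I)+r(I')<2n,\qquad r(I')>n-2s .$$

If $I'$ is disjoint from $I$, then $r(I\setminus I')\ge n$. Otherwise $I\cup I'$ contains every kernel, and $r(I\setminus I')\ge R-n$. In either case $r(I\setminus I')\ge2s^2$, so $I\setminus I'$ has at least $2s$ members.

Consequently, for almost every $Z$ and almost every choice of $b_i\in\mathbb R^{r_i}$, the vectors $Z_ib_i$ with $i\in I\setminus I'$, together with the columns of $Z_i$ for $i\in I'$, span $\mathbb R^n$. Also, for almost every $Z$, the map $b\mapsto\sum_{i\in I}Z_ib_i$ is onto. Hence the first two traits almost surely have representations

$$y_1=\sum_{i\in I}Z_ib_i,\qquad y_2=\sum_{i\in I\setminus I'}t_iZ_ib_i+\sum_{i\in I'}Z_ib_i'$$

with scalars $t_i$. Therefore $(y_1,y_2)=\sum_iZ_iH_i$, where $\operatorname{rank}H_i\le 1_I(i)+1_{I'}(i)$. Since $r(I)+r(I')<2n$, this is a certificate. ∎

## 6 The typical number of traits

Proposition 1 and Lemma 6 both ask whether an integer combination of the ranks can come close to a multiple of $n$. There are about $d^m$ combinations, and the tolerance is about $d^2$. This suggests a transition at $d^{m+2}\approx n$. To confirm it, we need a large supply of subcritical subspaces. They are available when

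$$\frac{\max_ir_i}{n}+\frac nR\le1-\epsilon\tag{7}$$

for some $\epsilon>0$. For every $m\ge5$ and small $\epsilon$, a positive fraction of all rank vectors satisfy (7). For example, it holds when $R\ge2n$ and every $r_i\le(1/2-\epsilon)n$. It cannot hold when $m\le4$.

**Lemma 7.** *Assume (7), and put $\kappa=n/R$ and $\eta=\epsilon/(2m)$. If $\chi(e,k)\ge1$ and $|k_i/e-\kappa|\le\eta$ for all $i$, then almost every tuple of subspaces $W_i\subseteq\mathbb R^e$ with dimensions $k_i$ is subcritical.*

*Proof.* For a fixed subspace $S$ of dimension $j$, the condition $\dim(S\cap W_i)=l_i$ has codimension $l_i(e-j-k_i+l_i)\ge0$ in the Grassmannian of $W_i$. The subspaces $S$ form a family of dimension $j(e-j)$. For almost every $W$, therefore, every $S$ satisfies

$$\sum_il_i(e-j-k_i+l_i)\le j(e-j).\tag{8}$$

Put $x=j/e$, $\kappa_i=k_i/e$, and $\delta_i=l_i/e-\kappa_ix$. Then (8) says that $\sum_ic_i\le x(1-x)$, where

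$$c_i=(\kappa_ix+\delta_i)\big[(1-\kappa_i)(1-x)+\delta_i\big]\ge0 .$$

The bounds $\max(0,j+k_i-e)\le l_i\le\min(j,k_i)$ imply $|\delta_i|\le x(1-x)$. Expand $c_i$, discard $\delta_i^2$, and replace $\kappa_i$ by $\kappa$. This gives

$$c_i\ge[\kappa(1-\kappa)-2\eta]\,x(1-x)+b\,\delta_i,\qquad b=\kappa x+(1-\kappa)(1-x)>0 .$$

The weights $\alpha_i=r_i/n$ satisfy $\alpha_i\le1-\kappa-\epsilon$ and $\sum_i\alpha_i=1/\kappa\le m$. Hence

$$(1-\kappa-\epsilon)\,x(1-x)\ge\sum_i\alpha_ic_i\ge(1-\kappa-2m\eta)\,x(1-x)+b\sum_i\alpha_i\delta_i .$$

Since $2m\eta=\epsilon$, we get $\sum_i\alpha_i\delta_i\le0$. Finally,

$$nj-\sum_ir_il_i=x\,\chi(e,k)-e\sum_ir_i\delta_i>0 .\qquad∎$$

There are $(n-1)^m$ possible rank vectors. The next theorem bounds the number of exceptional ones.

**Theorem 3.** *Fix $m$, $p$, and $\epsilon>0$. There is a constant $C$ such that the following hold for all $n$ and $d$.*

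*(a) If $m\le4$, the MLE exists almost surely for all but $C(d/n)^{1/2}\,n^m$ rank vectors.*

*(b) If $m\ge5$, the MLE exists almost surely for all but $C(d^{m+2}/n)\,n^m$ rank vectors.*

*(c) If $m\ge5$ and $d\le\sqrt n$, the likelihood is almost surely unbounded for all but $C(n/d^{m+2})\,n^m$ of the rank vectors satisfying (7).*

*Proof.* The constant $C$ may change from line to line. In (a) and (b) we may assume $d+p\le n$, since otherwise the bounds are trivial. Then $k=0$ never solves (5).

Consider a type with $e\le d$ and $K=\max_ik_i\ge1$. Because $q\ge-me^2/4$, condition (5) confines $\chi$ to an interval of length at most $Cde$. Fixing every rank except one whose coefficient is $K$, we see that the type solves (5) for at most

$$C\,(de/K)\,n^{m-1}\tag{9}$$

rank vectors.

(a) For $m\le3$, only finitely many types have $q\le1$, and (9) suffices.

For $m=4$, identity (6) and $q\le1$ give $q\ge0$ and $|k_i-e/2|\le1$. Each $e$ thus admits at most $81$ vectors $k$, and the nonzero ones have $K\ge e/4$. Put $e_0=\sqrt{n/d}$. The types with $e\le e_0$ account for at most $Ce_0dn^3$ rank vectors. A solution with $e>e_0$ forces

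$$|n-R/2|\le d+p+4n/e_0,$$

which holds for at most $C(d+n/e_0)n^3$ rank vectors. Both counts are at most $C(d/n)^{1/2}n^4$.

(b) At most $m(K+1)^{m-1}$ vectors $k$ have largest entry $K$. Summing (9) over $1\le K\le e\le d$ gives $Cd^{m+2}n^{m-1}$.

(c) We use the second moment argument familiar from metric Diophantine approximation (Sprindžuk, 1979). Put $t=\lfloor d/(2m)\rfloor$ and $\eta=\epsilon/(2m)$. By enlarging $C$, we may assume $t\ge\max(4m,2/\eta)$. Let $\mathcal K$ be the set of integer points in $[t,(1+\eta/2)t]^m$, so that $|\mathcal K|\ge(\eta t/2)^m$.

Draw $\xi$ uniformly from $[0,1)^m$ and set $r_i=\lfloor n\xi_i\rfloor$. Every rank vector then has probability $n^{-m}$. For $k\in\mathcal K$, let $\mathcal E_k$ be the event that

$$0<e-\xi^Tk\le\rho\quad\text{for some integer }e,\qquad\text{where }\rho=\frac{t^2}{2n}\le\frac12 .$$

This event has probability $\rho$. If $k$ and $k'$ are linearly independent, then $\xi\mapsto(\xi^Tk,\xi^Tk')$ is a surjective homomorphism of tori, so $\mathcal E_k$ and $\mathcal E_{k'}$ are independent.

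A dependent pair has the form $(ak_0,a'k_0)$ with $k_0$ primitive and $a'\le2a$. The number of such pairs is at most $\sum_{a\ge1}2a(2t/a)^m\le Ct^m$. Chebyshev's inequality now gives

$$\Pr(\text{no }\mathcal E_k\text{ occurs})\le\frac{Ct^m\rho}{(|\mathcal K|\rho)^2}\le\frac{Cn}{d^{m+2}} .$$

Suppose $\mathcal E_k$ occurs and the ranks satisfy (7). Then

$$0<\chi(e,k)=n(e-\xi^Tk)+\sum_i(n\xi_i-r_i)k_i\le\frac{t^2}2+2mt\le t^2\le n .$$

With $\kappa=n/R$, it follows that

$$t/\kappa<e\le(1+\eta/2)t/\kappa+1\le(1+\eta)t/\kappa .$$

Thus $|k_i/e-\kappa|\le\eta$ for all $i$. Moreover $t<e\le2mt\le d$, so $\chi\le t^2<de$. Lemma 7 supplies subcritical subspaces, and Lemma 6 gives almost sure unboundedness. ∎

A certificate remains valid when traits are added. Parts (b) and (c) therefore place the transition within a constant factor of $n^{1/(m+2)}$ for all but an arbitrarily small fraction of the rank vectors satisfying (7). By part (a), the corresponding order for $m\le4$ is $n$, which is the largest possible.

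## 7 A numerical example

Take $n=1000$ and $p=0$, with three singular kernels of common rank $r$ in general position. Proposition 2 gives the largest number of traits for which the MLE exists.

| Common rank $r$ | 300 | 400 | 600 | 666 | 667 |
|---|---|---|---|---|---|
| Largest $d$ | 100 | 200 | 100 | 1 | 333 |

Adding one column to each $Z_i$ can thus raise the threshold from 1 to 333.

With five kernels, near coincidences are much more plentiful. Consider the ranks $310$, $347$, $402$, $431$, and $455$. The type $e=2$, $k=(1,1,0,1,2)$ has

$$\chi=2000-(310+347+431+2\cdot455)=2 .$$

Choose distinct lines for $W_1$, $W_2$, and $W_4$. These subspaces are subcritical because $431+455<1000$. By Lemma 6, the likelihood is almost surely unbounded for two traits.

Finally, consider a design of the size studied by Zhou et al. (2015), with 399 subjects and 200 kernels. Suppose the kernels are in general position with ranks between 3 and 10. Then $R\ge600$, and Theorem 2 applies with $s=10$, also after a modest number of covariates are projected out. The REML estimate exists almost surely for each trait separately, and almost surely fails to exist for any pair of traits.

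## 8 Discussion

Existence of the MLE for each trait says little about existence for the traits jointly. When Theorem 1 gives existence, every ascent method, including the multivariate MM algorithm, keeps its iterates in a compact set. When a certificate exists, there is no global maximum to find. Useful local maxima may remain, as they do for normal mixtures, but they need a separate justification.

The sequence constructed in Lemma 2 has bounded parameters. A penalty that is bounded on bounded sets, such as a ridge or lasso penalty on the variance components, therefore cannot restore existence. The inverse Wishart priors considered by Zhou et al. (2015) do restore it, because their terms $\operatorname{tr}(\Psi_i\Gamma_i^{-1})$ outweigh the log determinants near the boundary.

Several questions remain open. Our theorems concern kernels in general position, and structured designs can behave differently, although Lemmas 2 and 3 apply to any given design. When an obstruction exists but the hypotheses of Section 5 fail, we have shown only that the likelihood is unbounded on an open set. For $m\ge5$ and $R>n$, we have not determined the typical threshold outside the range (7).
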